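\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\rm(\theenumi)}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}

\title{Extremality of families of sets in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{extremal principle} is carried over to geodesic metric spaces, where sets cannot be translated. The normals are differentials of distance functions at a common point. The principle is proved for finitely many families of closed sets, with a converse in terms of parallel sets, in three classes of spaces: proper infinitesimally Hilbertian spaces with a measure contraction property (among them $\mathrm{RCD}(K,N)$ spaces with $N<\infty$ and Carnot groups of step two), Wasserstein spaces over compact spaces of this kind, and Alexandrov spaces of any dimension. For two families it holds in all finite Euclidean polyhedra and all Carnot groups, but for three it can fail. If $X$ is such a polyhedron, the principle holds for three families in $X\times\R^2$ exactly when $X$ has nonnegative curvature. If $X$ is a free Carnot group of rank at least two, it does so exactly when the step is at most two.
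\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 53C23; 53C17; 90C48

\section{Introduction and preliminaries}

This paper studies the extremal principle in spaces without linear structure. The principle goes back to Kruger \& Mordukhovich \cite{KM}. It says that closed sets which can be made locally disjoint by arbitrarily small translations have, at nearby points, normals of total norm one whose sum is almost zero. For Fr\'echet normals in Banach spaces its range is known exactly: it holds if and only if the space is Asplund \cite{MS}. In such spaces its conclusion is equivalent to \emph{approximate stationarity} \cite{Kr}. For recent refinements see \cite{ZN,CKT2}.

Translations were replaced by set-valued perturbations in \cite{MTZ}. Cuong, Kruger \& Thao \cite{CKT} then replaced these by arbitrary \emph{families of sets} and proved the corresponding principle in Banach spaces, as a necessary condition. Their definition of extremality uses only the distance. We may therefore ask in which metric spaces it implies separation.

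Throughout, $(X,d)$ is a complete geodesic space with more than one point, $d_A:=d(\cdot,A)$, and $d_a:=d_{\{a\}}$. The symbols $\Xi_1,\ldots,\Xi_n$ $(n>1)$ denote families of nonempty closed subsets of $X$.

\begin{definition}[Extremality and stationarity]\label{D1}
The collection $\{\Xi_1,\ldots,\Xi_n\}$ is
\begin{enumerate}
\item \emph{extremal} at $\bx$ if, for some $\rho>0$ and every $\eps>0$, there are $A_i\in\Xi_i$ with $\max_i d_{A_i}(\bx)<\eps$ and $\bigcap_iA_i\cap B_\rho(\bx)=\emptyset$;
\item \emph{approximately stationary} at $\bx$ if, for every $\eps>0$, there are $\rho\in(0,\eps)$, $u\in B_\eps(\bx)$ and $A_i\in\Xi_i$ with $\max_i d_{A_i}(u)<\eps\rho$ and $\bigcap_iA_i\cap B_\rho(u)=\emptyset$.
\end{enumerate}
\end{definition}

Part (i) is the definition from \cite{CKT}, and part (ii) is its stationarity counterpart with one base point for all the sets. Clearly, (i) implies (ii).

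To speak of separation, we have to add normals. For $f$ Lipschitz near $x$, put
\[
|Df|(x):=\limsup_{y\to x}\frac{|f(y)-f(x)|}{d(x,y)}.
\]
This is a seminorm on Lipschitz germs at $x$. Let $T_x^*$ be the associated normed space and $Df(x)$ the class of $f$; cf.\ \cite{Ch}. The product rule and the chain rule for $C^1$ outer functions hold in $T_x^*$. For a nonempty closed set $A$, define
\[
\nu_A(x):=\begin{cases}Dd_A(x),&x\notin A,\\0,&x\in A,\end{cases}
\qquad N_A(x):=\R_+\nu_A(x),
\]
and let $A^r:=\{d_A\le r\}$, $r\ge0$, be its \emph{parallel sets}. Following geodesics to almost nearest points, one sees that $\|\nu_A(x)\|=1$ off $A$ and $d_{A^r}=(d_A-r)^+$. Also, $D(d_A^2)=2d_A\nu_A$ everywhere. The vector $\nu_A(x)$ is the exterior unit normal to the parallel set passing through $x$. In Euclidean space it equals, for almost every $x\notin A$, a unit Fr\'echet normal to $A$ at the point nearest to $x$.

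\begin{definition}[Separation]\label{D2}
The collection $\{\Xi_1,\ldots,\Xi_n\}$ is \emph{separated} at $\bx$ if, for every $\eps>0$, there are $x\in B_\eps(\bx)$, $A_i\in\Xi_i$ and $x_i^*\in N_{A_i}(x)$ with
\[
\max_i d_{A_i}(x)<\eps,\qquad \Big\|\sum_i x_i^*\Big\|<\eps,\qquad \sum_i\|x_i^*\|=1.
\]
The \emph{extremal principle holds in $X$ for $n$ families} if every collection of $n$ families that is approximately stationary at a point is separated at that point.
\end{definition}

Ekeland's principle bounds the rate of \emph{descent} of a function in any complete metric space; see \cite{Io}. Separation also requires a bound on the rate of ascent, and this depends on the geometry of $X$.

When a measure is involved, $X$ is proper and $m$ is a Borel measure, finite and positive on balls. Geodesics $\gamma:[0,1]\to X$ have constant speed $|\gamma|$, and $e_t(\gamma):=\gamma(t)$. We use two conditions.
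\begin{description}
\item[(H)] For all Lipschitz $f$ and $g$, $|D(f+g)|^2+|D(f-g)|^2=2|Df|^2+2|Dg|^2$ almost everywhere.
\item[(MC)] For every bounded set $B$ there is a $c>0$ with the following property. Given $a\in B$ and a Borel set $E\subset B$, some measure $\Pi$ on the geodesics ending at $a$ satisfies $(e_0)_\#\Pi=m|_E$ and $(e_t)_\#\Pi\le(1+ct)m$ for all $t\in[0,1/2]$.
\end{description}
Under (H), the differentials of finitely many locally Lipschitz functions span an inner product space at almost every point. Condition (MC) follows from the measure contraction property $\mathrm{MCP}(K,N)$ of \cite{Oh1}.

The three classes of spaces in our main theorem are:
\begin{description}
\item[(A)] proper spaces with a measure satisfying (H) and (MC);
\item[(B)] quadratic Wasserstein spaces $\mathcal P_2(Y)$, where $Y$ is compact and of class (A);
\item[(C)] spaces of any dimension with curvature bounded below in the sense of Alexandrov.
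\end{description}
Class (A) contains complete Riemannian manifolds and $\mathrm{RCD}(K,N)$ spaces with $N<\infty$, the synthetic spaces with Ricci curvature bounded below \cite{Ch,Gi1,Ra}. It also contains Carnot groups of step two with their sub-Riemannian distances \cite{Pa,BR}. Class (C) contains Hilbert spaces and $\mathcal P_2(\R^k)$.

In all three classes we prove the extremal principle for every $n$, together with a converse (Theorem~\ref{T1}). In class (A), separation is exact at local minimizers of sums of squared distances, including singular points of the space (Theorem~\ref{T0}). For two families, (MC) can be replaced by a condition satisfied by all finite Euclidean polyhedra and Carnot groups (Theorem~\ref{T2}). For three families, the principle detects curvature and step (Theorems~\ref{T3} and~\ref{T4}).

Nonsmooth calculus has been developed on smooth manifolds \cite{LZ}, and optimality conditions in $\mathcal P_2(\R^k)$ \cite{LTD}. We know of no earlier extremal principle covering classes (A)--(C). Our analytic tools, on the other hand, are adaptations of known ones. Lemma~\ref{L1} is the Laplacian comparison of \cite{Gi1,CM}, proved with an approximation idea from \cite{CH}. The barrier in Theorem~\ref{T0} is that of the Abresch--Gromoll estimate, which is known in RCD spaces \cite{GM}. Sets of almost critical points of positive measure are obtained in RCD spaces in \cite{Gi2}. The argument for class (C) follows the theory of barycenters in \cite{Oh2}. We give the proofs because we need these facts under the assumptions above.

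Products of spaces carry the $\ell_2$ distance. Section~\ref{S2} treats fixed sets, Section~\ref{S3} treats families, and Section~\ref{S4} contains the characterizations of spaces.

\section{Generalized separation}\label{S2}

\begin{lemma}[Comparison]\label{L1}
Let $X$ be of class {\rm(A)} and $B$ be a closed ball. There is a $C>0$ such that
\begin{equation}\label{comp}
\int\ang{D(d_A^2),D\varphi}\,dm\ge-C\int\varphi\,dm
\end{equation}
for every closed set $A$ meeting $B$ and every Lipschitz $\varphi\ge0$ supported in $B$.
\end{lemma}

\begin{proof}
Let $R$ be the radius of $B$, let $B'$ be the concentric closed ball of radius $3R$, and take $c$ from (MC) for $B'$. Choose a dense sequence $(a_j)$ in $A\cap B'$. Then $\min_{j\le k}d_{a_j}\to d_A$ uniformly on $B$.

For fixed $k$, let $E_j$ be the set of points $x$ for which $j$ is the smallest index minimizing $d(x,a_l)$ over $l\le k$. By the triangle inequality, every geodesic from a point of $E_j$ to $a_j$ stays in $E_j$. These sets are disjoint. Hence the sum $\Pi_k$ of the measures given by (MC) for $a_j$ and $E_j\cap B$ satisfies
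\[
(e_0)_\#\Pi_k=m|_B,\qquad (e_t)_\#\Pi_k\le(1+ct)m\quad(0\le t\le1/2).
\]
All $\Pi_k$ live on the compact set of geodesics from $B$ to $A\cap B'$. A weak cluster point $\Pi$ has the same two properties, and $\Pi$-almost every $\gamma$ joins $\gamma(0)$ to a nearest point of $A$. For these geodesics, $|\gamma|\le2R$ and $d_A(\gamma(s))=(1-s)|\gamma|$.

Let $\sigma>0$ and $f:=\frac12d_A^2+\sigma\varphi$. Since $|(f\circ\gamma)'|\le|\gamma|\,|Df|\circ\gamma$ almost everywhere, for $t\in(0,1/2]$ we have
\begin{align*}
\Big(1-\frac t2\Big)\int_Bd_A^2\,dm-\sigma c\int\varphi\,dm
&\le\frac1t\int\big(f(\gamma(0))-f(\gamma(t))\big)\,d\Pi\\
&\le\frac{1+ct}{1-t}\int_{B^{2Rt}}|Df|\,d_A\,dm.
\end{align*}
Let $t\downarrow0$ and use the inequality
\[
|Df|\,d_A\le\tfrac12\big(|Df|^2+d_A^2\big)=d_A^2+\tfrac\sigma2\ang{D(d_A^2),D\varphi}+\tfrac{\sigma^2}2|D\varphi|^2,
\]
valid almost everywhere by (H). Cancelling the integral of $d_A^2$, dividing by $\sigma$ and letting $\sigma\downarrow0$ gives \eqref{comp} with $C=2c$.
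\end{proof}

\begin{theorem}[Exact separation]\label{T0}
Let $X$ be of class {\rm(A)}, let $A_1,\ldots,A_n$ be nonempty and closed, and let $F:=\sum_i\lambda_id_{A_i}^2$ with $\lambda_i>0$.
\begin{enumerate}
\item At every local minimizer $x$ of $F$ we have $DF(x)=0$, that is,
\[
\sum_i\lambda_i\,d_{A_i}(x)\,\nu_{A_i}(x)=0.
\]
\item If one of the sets is bounded, there is a $C'>0$ such that the sets $S_s:=\{F<\min F+s\}$, $0<s<1$, satisfy
\[
\int_{S_s}|DF|^2\,dm\le C's\,m(S_s).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\sum_i\lambda_i=1$. If $B$ meets all the sets, then \eqref{comp} holds with $F$ in place of $d_A^2$.

(i) Take such a $B$ centered at $x$. Put $f:=F-F(x)$, and let $L>0$ be a Lipschitz constant of $f$ on $B$. Suppose that $|Df|(x)>2\eta L$ for some $\eta\in(0,1/2)$. There are points $y$ with arbitrarily small $r:=d(x,y)>0$ and $f(y)>2\eta Lr$. Then $f\ge\eta Lr$ on $\{d_y\le\eta r\}$. For small $r$, the ball $\{d_y\le2r\}$ lies in $B$, and $f\ge0$ on it.

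On the annulus $\{\eta r\le d_y\le2r\}$ consider
\[
q:=d_y^2,\qquad \psi:=br\big(r^{2k}q^{-k}-4^{-k}\big),\qquad\text{where } k:=C,\quad b:=L\eta^{2k+1}.
\]
We have $\psi\le f$ on both boundary spheres, while $\psi(x)>0=f(x)$. Choose $s\in(0,\psi(x))$ such that $\{\psi-f=s\}$ is a null set. Let $\varphi:=(\psi-f-s)^+$ on the annulus and $\varphi:=0$ elsewhere. This function is Lipschitz, its support is a compact subset of the open annulus, and $\int\varphi\,dm>0$.

Apply \eqref{comp} to $A=\{y\}$ and the test function $q^{-k-1}\varphi$. As $|Dq|^2=4q$, we get
\[
\int q^{-k-1}\ang{Dq,D\varphi}\,dm\ge\big(4(k+1)-C\big)\int q^{-k-1}\varphi\,dm\ge4(2r)^{-2k-2}\int\varphi\,dm.
\]
Since $D\psi=-bkr^{2k+1}q^{-k-1}Dq$, it follows that
\[
0\le\int|D\varphi|^2\,dm=\int\ang{D\psi-Df,D\varphi}\,dm\le\Big(C-\frac{bk4^{-k}}r\Big)\int\varphi\,dm.
\]
The constants $b$, $k$ and $C$ do not depend on $r$, so this is impossible for small $r$.

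(ii) Take $B$ containing $S_1$ and meeting all the sets. If $\{F=\min F+s\}$ is null, the test function $\varphi:=(\min F+s-F)^+$ gives
\[
\int_{S_s}|DF|^2\,dm=-\int\ang{DF,D\varphi}\,dm\le C\int\varphi\,dm\le Cs\,m(S_s).
\]
The remaining countably many values of $s$ are obtained as limits from below.
\end{proof}

We say that a space has \emph{flat barycenters} if every finite sum $\sum_i\lambda_id_{a_i}^2$ with $\lambda_i>0$ has zero differential at each of its global minimizers. By Theorem~\ref{T0}, this is so in class (A). The property does not refer to a measure, and it passes to Wasserstein spaces. We use the gluing lemma and the fact that $\mathcal P_2(Y)$ is compact and geodesic whenever $Y$ is \cite{Vi}. The first step of the next proof is standard; cf.\ \cite{LL}.

\begin{proposition}\label{P1}
If a compact geodesic space $Y$ has flat barycenters, then so does $\mathcal P_2(Y)$.
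\end{proposition}

\begin{proof}
Let $\mu$ minimize $\mathcal F:=\sum_i\lambda_iW_2^2(\cdot,\mu_i)$. By gluing, there are random points $\xi,a_1,\ldots,a_n$ such that each $(\xi,a_i)$ is an optimal coupling of $\mu$ and $\mu_i$. Put $F_a:=\sum_i\lambda_id_{a_i}^2$. These functions have a common Lipschitz constant $L$.

The point $\xi$ minimizes $F_a$ almost surely. Otherwise, the law of a measurably selected minimizer of $F_a$ would give a smaller value of $\mathcal F$. Hence the random variables
\[
\omega_r:=\sup_{0<d(y,\xi)<r}\frac{F_a(y)-F_a(\xi)}{d(y,\xi)}\in[0,L]
\]
tend to zero almost surely as $r\downarrow0$.

Given $\mu'$, put $\delta:=W_2(\mu,\mu')$ and glue on a random point $\xi'$ such that $(\xi,\xi')$ is an optimal coupling of $\mu$ and $\mu'$. Distinguishing the cases $d(\xi,\xi')<r$ and $d(\xi,\xi')\ge r$, we obtain
\[
0\le\mathcal F(\mu')-\mathcal F(\mu)\le\mathbb E\big[F_a(\xi')-F_a(\xi)\big]\le\delta\,(\mathbb E\,\omega_r^2)^{1/2}+L\delta^2/r.
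\]
Thus $|D\mathcal F|(\mu)\le(\mathbb E\,\omega_r^2)^{1/2}$ for every $r>0$. The right-hand side tends to zero by dominated convergence.
\end{proof}

The next lemma plays the role of the non-intersection results in \cite{ZN,CKT}.

\begin{lemma}[Generalized separation]\label{L2}
Let $X$ be of class {\rm(A)}, {\rm(B)} or {\rm(C)}. There is an $r_0>0$ with the following property. Let $A_1,\ldots,A_n$ be nonempty and closed, $w:=(\sum_id_{A_i}^2)^{1/2}$, $u\in X$, $\rho\in(0,r_0)$ and $\alpha\in(0,1/2)$. Suppose that
\[
\bigcap_iA_i\cap B_\rho(u)=\emptyset\quad\text{and}\quad w(u)<\alpha\rho.
\]
Then there is an $x\in B_\rho(u)$ such that $0<w(x)<\alpha\rho$ and
\begin{equation}\label{sep}
\Big\|\sum_id_{A_i}(x)\,\nu_{A_i}(x)\Big\|\le\sqrt{2\alpha}\,\sum_id_{A_i}(x).
\end{equation}
In class {\rm(A)}, such points form a set of positive measure.
\end{lemma}

\begin{proof}
\emph{Classes {\rm(A)} and {\rm(B)}.} The space is proper and has flat barycenters, and $r_0$ can be arbitrary. Put $\beta:=\alpha/\rho$, and let $x$ minimize $H:=w+\beta d_u^2$ over $X$. Since $H(x)\le w(u)<\alpha\rho$, we have $x\in B_\rho(u)$, and $W:=w(x)$ lies in $(0,\alpha\rho)$. Let $a_i\in A_i$ be nearest to $x$. The functions
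\[
F:=\frac{w^2}{2W}+\frac W2+\beta d_u^2,\qquad G:=\frac1{2W}\sum_id_{a_i}^2+\frac W2+\beta d_u^2
\]
satisfy $H(x)\le H\le F\le G$, with equalities at $x$. So $x$ minimizes $G$, which gives $DG(x)=0$ and then $DH(x)=0$. Therefore
\[
|Dw|(x)=2\beta d(x,u)<2\alpha.
\]
This implies \eqref{sep}, because $w\,Dw=\sum_id_{A_i}\nu_{A_i}$, $w\le\sum_id_{A_i}$ and $2\alpha<\sqrt{2\alpha}$.

In class (A), apply Theorem~\ref{T0}(ii) to $F-W/2$. The set $S_s=\{F<F(x)+s\}$ has a subset of positive measure on which $|DF|^2\le C's$. Choose $\theta\in(0,1)$ with $w(u)<\theta^2\alpha\rho$. For small $s$, on $S_s$ we have $H<\theta^2\alpha\rho$, and so $w<\alpha\rho$ and $d_u<\theta\rho$. We also have $(w-W)^2=2W(F-H)<2Ws$ there. On the subset just chosen,
\[
|Dw|\le\frac Ww\big(\sqrt{C's}+2\alpha\theta\big)<2\alpha
\]
when $s$ is small enough.

\emph{Class {\rm(C)}.} For geodesics $\gamma,\sigma$ with a common initial point, put $\ang{\gamma,\sigma}:=|\gamma||\sigma|\cos\angle(\gamma,\sigma)$. By hinge comparison \cite{AKP}, there is an $r_0>0$, depending only on the curvature bound, such that
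\begin{equation}\label{hinge}
d^2(\gamma(1),\sigma(t))\le|\gamma|^2-2t\ang{\gamma,\sigma}+2t^2|\sigma|^2
\end{equation}
whenever $|\gamma|,|\sigma|\le r_0$ and $t\in[0,1]$. We also use the inequality of Lang \& Schroeder \cite{LS}: $\sum_{i,j}\mu_i\mu_j\ang{\gamma_i,\gamma_j}\ge0$ for finitely many geodesics from one point and numbers $\mu_i\ge0$.

Ekeland's principle gives an $x\in B_{\rho/2}(u)$ with $W:=w(x)\le w(u)$ and $w\ge W-2\alpha d_x$. Then $W>0$ and
\begin{equation}\label{low}
w^2\ge W^2-4\alpha Wd_x.
\end{equation}
Put $\Sigma:=\sum_id_{A_i}(x)\ge W$. For small $\eta>0$, take geodesics $\gamma_i$ from $x$ to $A_i$ with $\sum_i|\gamma_i|^2\le W^2+\eta$. Summing \eqref{hinge}, we get
\begin{equation}\label{up}
w^2(\sigma(t))\le W^2+\eta-2t\sum_i\ang{\gamma_i,\sigma}+2nt^2|\sigma|^2
\end{equation}
for every geodesic $\sigma$ from $x$ with $|\sigma|\le r_0$. Compare \eqref{low} with \eqref{up} for $\sigma=\gamma_j$ and $t=\sqrt\eta$, and sum over $j$. This gives
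\[
Q:=\sum_{i,j}\ang{\gamma_i,\gamma_j}\le2\alpha W\Sigma+o(1)\qquad(\eta\downarrow0).
\]
By the Lang--Schroeder inequality, $Q+2s\sum_i\ang{\gamma_i,\sigma}+s^2|\sigma|^2\ge0$ for all $s\ge0$. Hence $-\sum_i\ang{\gamma_i,\sigma}\le\sqrt Q\,|\sigma|$. Insert this into \eqref{up} with $t=1$ and let $\eta\downarrow0$:
\[
w^2\le W^2+2\sqrt{2\alpha}\,\Sigma\,d_x+2nd_x^2\quad\text{on }B_{r_0}(x).
\]
Together with \eqref{low}, this yields $|D(w^2)|(x)\le2\sqrt{2\alpha}\,\Sigma$, which is \eqref{sep}.
\end{proof}

\section{Extremal principle for a collection of families of sets}\label{S3}

In Banach spaces, the converse of the extremal principle is proved by translating the sets. Here parallel sets take the place of translates.

\begin{theorem}[Extended extremal principle]\label{T1}
Let $X$ be of class {\rm(A)}, {\rm(B)} or {\rm(C)}, and $\bx\in X$. The following conditions are equivalent:
\begin{enumerate}
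\item for every $\eps>0$, there are $\rho\in(0,\eps)$, $u\in B_\eps(\bx)$, $A_i\in\Xi_i$ and $r_i\in[0,\eps)$ with
\[
\max_i d(u,A_i^{r_i})<\eps\rho\quad\text{and}\quad\bigcap_iA_i^{r_i}\cap B_\rho(u)=\emptyset;
\]
\item $\{\Xi_1,\ldots,\Xi_n\}$ is separated at $\bx$.
\end{enumerate}
In particular, the extremal principle holds in $X$ for any finite number of families. If each family contains the parallel sets of its members, then approximate stationarity is equivalent to separation.

In class {\rm(A)}, the points $x$ in Definition~\ref{D2} can be chosen outside any given null set.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Given $\eps>0$, choose $\delta\in(0,\min\{r_0,\eps/2\})$ so small that $\alpha:=\sqrt n\,\delta$ satisfies $\sqrt{2\alpha}<\min\{1,\eps\}$. Take $\rho,u,A_i,r_i$ from (i) with $\delta$ in place of $\eps$, and apply Lemma~\ref{L2} to the sets $A_i':=A_i^{r_i}$. The resulting point $x$ satisfies $d(x,\bx)<2\delta$ and $d_{A_i}(x)<r_i+\alpha\rho<2\delta$. If $x\notin A_i'$, then $\nu_{A_i'}(x)=\nu_{A_i}(x)$. Hence
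\begin{equation}\label{mult}
x_i^*:=\frac{d_{A_i'}(x)}{\sum_jd_{A_j'}(x)}\,\nu_{A_i'}(x)\in N_{A_i}(x),
\end{equation}
and these vectors have the required properties by \eqref{sep}. In class (A), the admissible points $x$ form a set of positive measure.

(ii) $\Rightarrow$ (i). Take $x,A_i,x_i^*$ from Definition~\ref{D2}. Put $\lambda_i:=\|x_i^*\|$ and $f:=\sum_i\lambda_id_{A_i}$. Then $Df(x)=\sum_ix_i^*$, so there is a $\delta$ with $|Df|(x)<\delta<\eps$. Choose $\rho\in(0,\eps)$ so small that $f>f(x)-\delta\rho$ on $B_\rho(x)$, and $\delta\rho<d_{A_i}(x)$ whenever $\lambda_i>0$. Set
\[
r_i:=d_{A_i}(x)-\delta\rho\ \text{ if }\lambda_i>0,\qquad r_i:=d_{A_i}(x)\ \text{ if }\lambda_i=0.
\]
Then $d(x,A_i^{r_i})\le\delta\rho$ for all $i$. On $\bigcap_iA_i^{r_i}$ we have $f\le f(x)-\delta\rho$, so this intersection misses $B_\rho(x)$. Thus (i) holds with $u:=x$.

Finally, approximate stationarity is condition (i) with all $r_i=0$. It coincides with (i) when each family contains the parallel sets of its members.
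\end{proof}

The next example shows why the normals are attached to parallel sets.

\begin{example}
In the Heisenberg group, with exponential coordinates $(x,y,z)$, consider the horizontal lines $A:=\{(t,0,0)\mid t\in\R\}$ and $A_s:=\{(0,t,s)\mid t\in\R\}$. The families $\{A\}$ and $\{A_s\mid s>0\}$ are extremal at the origin. A horizontal linear form $\xi_1x+\xi_2y$ can be a Fr\'echet normal to $A$ only if $\xi_1=0$, and to $A_s$ only if $\xi_2=0$. Such normals are orthogonal, so the conventional statement with horizontal normals to the sets themselves is false. By Theorem~\ref{T1} and Pansu's theorem \cite{Pa}, almost opposite horizontal unit normals to the parallel sets do exist.
\end{example}

For two families we do not need (MC). Instead we assume a form of the Sobolev-to-Lipschitz property:
\begin{description}
\item[(S)] If $f$ is Lipschitz and $|Df|\le L$ almost everywhere on an open set, then $|Df|\le L$ everywhere on that set.
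\end{description}
Every Carnot group satisfies (H) by Pansu's theorem, and (S) by mollification. By a \emph{polyhedron} we mean a finite connected complex of Euclidean simplices with its length metric. With the sum of the volume measures of the maximal simplices, a polyhedron satisfies (H) and (S): apply Rademacher's theorem on each of these simplices. The same holds for its product with $\R^k$.

\begin{theorem}[Two families]\label{T2}
In a proper space with a measure satisfying {\rm(H)} and {\rm(S)}, the extremal principle holds for two families.
\end{theorem}

\begin{proof}
Put $g:=\max\{d_{A_1},d_{A_2}\}$. Suppose that $A_1\cap A_2\cap B_\rho(u)=\emptyset$ and $g(u)<\alpha\rho$, where $\alpha<1/9$. Ekeland's principle gives an $x\in B_{\rho/2}(u)$ such that $r:=g(x)\in(0,\alpha\rho)$ and $g\ge r-2\alpha d_x$. Let $a_i\in A_i$ be nearest to $x$, so that $\ell:=d(a_1,a_2)\le2r$.

A midpoint $y$ of $a_1$ and its nearest point in $A_2$ satisfies $d(x,y)\le2r$ and $g(y)\le d_{A_2}(a_1)/2$. Hence $d_{A_2}(a_1)\ge2r(1-4\alpha)$, and the same bound holds for $d_{A_1}(a_2)$. For $f:=d_{A_1}-d_{A_2}$ we obtain
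\[
f(a_2)-f(a_1)\ge(2-8\alpha)\ell.
\]
Along a unit speed geodesic from $a_1$ to $a_2$, the derivative of $f$ is therefore at least $2-8\alpha>1$ on a set of positive length. At almost every time when this geodesic is in $A_i$, the derivative of $d_{A_i}$ vanishes, so that of $f$ is at most $1$. Consequently, $|Df|\ge2-8\alpha$ at some point of the open set
\[
U:=\{y\notin A_1\cup A_2\mid d(y,x)<3r,\ g(y)<3r\}.
\]
By (S), $|Df|>2-9\alpha$ on a subset of $U$ of positive measure. By (H), almost everywhere on this subset,
\[
\|\nu_{A_1}+\nu_{A_2}\|^2=4-|Df|^2<36\alpha.
\]
Take $x_i^*:=\nu_{A_i}/2$ at such a point. Approximate stationarity allows $\alpha$, $\rho$ and $d(u,\bx)$ to be arbitrarily small, and separation follows.
\end{proof}

\begin{remark}
\begin{enumerate}
\item In Euclidean space, Theorem~\ref{T1} gives back the conventional fuzzy separation. Choose $x$ where all $d_{A_i}$ with $x\notin A_i$ are differentiable, and pass to the nearest points.
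\item The lengths of the vectors \eqref{mult} are proportional to the distances to the sets $A_i'$. This corresponds to the primal-dual conditions in \cite{ZN,CKT}.
\item Condition (H) cannot simply be omitted. The plane with the $\ell_1$ norm satisfies (MC) and (S). The families $\{\{|x|+y\le-s\}\mid s>0\}$ and $\{\{|x|-y\le-s\}\mid s>0\}$ are extremal at the origin. They are not separated, since every convex combination of $|x|+y$ and $|x|-y$ has $|D\cdot|\ge1$ everywhere. Thus Definition~\ref{D2} is more demanding than separation at different points, and our results do not contain the Asplund space theorem.
\end{enumerate}
\end{remark}

Theorem~\ref{T1} yields multiplier rules for general preferences. Let $\Omega_1,\ldots,\Omega_k$ be closed constraint sets containing $\bx$. Let $\Xi$ be a family of closed sets of points strictly preferred to $\bx$, with $\inf_{A\in\Xi}d_A(\bx)=0$. If no feasible point near $\bx$ is strictly preferred to it, then $\{\Xi,\{\Omega_1\},\ldots,\{\Omega_k\}\}$ is extremal at $\bx$. In classes (A)--(C), it is therefore separated at $\bx$.

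\section{Extremal characterizations of spaces}\label{S4}

We now show that Theorem~\ref{T2} does not extend to three families. Call a $1$-Lipschitz function $b$ \emph{distance-like} if, for all $x$ and $t>0$, there is a $y$ with $d(x,y)=t$ and $b(y)=b(x)-t$. In this case the distance function of $\{b\le s\}$ is $(b-s)^+$. Busemann functions of rays in proper geodesic spaces are distance-like.

\begin{lemma}[Obstruction]\label{L3}
Let $b_1,b_2,b_3$ be distance-like and vanish at $\bx$. Suppose that, for some $\lambda_1,\lambda_2,\lambda_3,c>0$, the function $h:=\sum_i\lambda_ib_i$ satisfies $h\ge0$ and $|Dh|\ge c$ everywhere. Then there are three families in $X\times\R^2$ which are extremal at $(\bx,0)$ but not separated there.
\end{lemma}

\begin{proof}
Choose vectors $\xi_1,\xi_2,\xi_3$ spanning $\R^2$ with $\sum_i\lambda_i\xi_i=0$. Put
\[
\kappa_i:=(1+|\xi_i|^2)^{1/2},\qquad U_i(x,v):=\big(b_i(x)+\ang{\xi_i,v}\big)/\kappa_i.
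\]
Each $U_i$ is distance-like: decrease $b_i$ by $t/\kappa_i$ and move $v$ by $-t\xi_i/\kappa_i$. The sets $\{U_i\le-s\}$, $s>0$, are at distance $s$ from $(\bx,0)$. They have no common point, because $\sum_i\lambda_i\kappa_iU_i=h\ge0$. So the families $\Xi_i:=\{\{U_i\le-s\}\mid s>0\}$ are extremal.

Normals of total norm one at a point $(x,v)$ have the form $x_i^*=\mu_i\kappa_iDU_i$, with $\mu_i\ge0$ and $\sum_i\mu_i\kappa_i=1$. Varying $v$ and $x$ separately gives, for every $t>0$,
\[
\Big\|\sum_ix_i^*\Big\|\ge\max\Big\{\Big|\sum_i\mu_i\xi_i\Big|,\ tc-\sum_i|\mu_i-t\lambda_i|\Big\}.
\]
Suppose the left-hand side tends to zero along a sequence. By the first bound, a subsequence of the vectors $(\mu_i)$ converges to $t(\lambda_i)$ for some $t>0$. The second bound then gives a contradiction.
\end{proof}

A sharp minimum of a sum of distances at a singular point is known in statistics as \emph{stickiness} of the mean \cite{Ho}. The next proof finds such a minimum in every polyhedron that is not nonnegatively curved. We use the following criterion \cite[Chapter~12]{AKP}. An $N$-dimensional polyhedron has nonnegative curvature if and only if:
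\begin{itemize}
\item it is pure, that is, all its maximal simplices have dimension $N$;
\item the links of simplices of codimension at least two are connected;
\item the links in codimension one have at most two points;
\item the links in codimension two are segments of length at most $\pi$ or circles of length at most $2\pi$.
\end{itemize}

\begin{theorem}[Extremal characterization of nonnegative curvature]\label{T3}
For a polyhedron $X$, the following conditions are equivalent:
\begin{enumerate}
\item $X$ has nonnegative curvature;
\item the extremal principle holds in $X\times\R^k$ for $n$ families, for all $k\ge0$ and $n\ge2$;
\item the extremal principle holds in $X\times\R^2$ for three families.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{T1} gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is trivial. Suppose that (i) fails. Give each link its intrinsic spherical metric, with infinite distance between components.

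We claim that some link has at least three points, two of which are more than $\pi$ apart. If not, every zero-dimensional link has at most two points, and every link of positive dimension is connected with diameter at most $\pi$. By induction on the dimension, a connected complex whose links of positive dimension are connected is pure. Indeed, its vertex links are pure, and adjacent vertices lie in a common maximal simplex. The links in codimension two are then connected graphs of degree at most two and diameter at most $\pi$. So the criterion above gives (i), a contradiction.

Let $L$ be such a link, and let $\angle$ be its metric truncated at $\pi$. Take $p,q\in L$ more than $\pi$ apart, and a third point $o$. For $\theta\ne p,q$ we have $\angle(\theta,p)+\angle(\theta,q)>\pi$. Hence
\[
\chi(\theta):=\cos\angle(\theta,p)+\cos\angle(\theta,q)
\]
vanishes at $p$ and $q$ and is negative elsewhere. Put
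\[
\beta:=\tfrac12\big(\cos\angle(q,o)-\cos\angle(p,o)\big),\qquad \psi(\theta):=\cos\angle(\theta,o)+\beta\cos\angle(\theta,p).
\]
Then $\psi(p)=\psi(q)=\chi(o)/2<0$. Since $L$ is compact, there are $\delta,c>0$ with $1+\delta\beta>0$ and $\chi+\delta\psi\le-c$ on $L$.

Near an interior point of the simplex whose link is $L$, the space $X$ is isometric to a neighborhood of the origin in $Z:=\R^j\times\operatorname{Cone}(L)$, where $j$ is the dimension of the simplex. Write points of $Z$ as $(v,t,\theta)$, with $t\ge0$ and $\theta\in L$. The ray in direction $p$ has the Busemann function $b_p=-t\cos\angle(\theta,p)$, and similarly for $q$ and $o$. The function
\[
h:=(1+\delta\beta)\,b_p+b_q+\delta\,b_o=-t\,(\chi+\delta\psi)(\theta)
\]
is nonnegative and grows at rate at least $c$ in $t$. So $|Dh|\ge c$ everywhere, and Lemma~\ref{L3} applies to $Z$.

Intersect the resulting sets with a small closed ball around the origin, discarding empty intersections. This preserves extremality. It also leaves unchanged the distance functions near the points $x$ admissible in Definition~\ref{D2} for small $\eps$. The families can thus be placed in $X\times\R^2$, and (iii) fails.
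\end{proof}

In Carnot groups the obstruction comes from abnormal geodesics. The \emph{Engel group} is $\R^4$, with coordinates $(x,y,v,z)$ and the orthonormal horizontal frame $\partial_x$, $\partial_y+x\partial_v+x^2\partial_z$. Its abnormal line is responsible for the nondifferentiability of the distance \cite{LPS} and for the failure of measure contraction \cite{BoR}. The estimate \eqref{rigid} below is a version of the classical rigidity argument; cf.\ \cite{LiS}.

\begin{theorem}[Carnot groups]\label{T4}
Let $G$ be a Carnot group with a sub-Riemannian distance.
\begin{enumerate}
\item If the step of $G$ is at most two, the extremal principle holds in $G\times\R^k$ for $n$ families, for all $k\ge0$ and $n\ge2$.
\item If the Engel group is a graded quotient of $G$, the extremal principle fails in $G\times\R^2$ for three families.
\end{enumerate}
In particular, if $G$ is free of rank at least two, the principle holds in $G\times\R^2$ for three families if and only if the step is at most two.
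\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{T1}, since $G\times\R^k$ is again a Carnot group of step at most two. Free groups of rank at least two and step at least three have an Engel quotient, so it remains to prove (ii).

\emph{Reduction.} All inner products on the first layer of the Engel algebra are equivalent under graded automorphisms. Forgetting $v$ therefore gives a map from $G$ onto the Martinet space $M=\R^3$, with the orthonormal frame
\[
V_1=\partial_x,\qquad V_2=\partial_y+x^2\partial_z.
\]
This map is $1$-Lipschitz, and horizontal curves lift to $G$ with the same length from any initial point in the fibre. Hence the hypotheses of Lemma~\ref{L3} pass from $M$ to $G$, and it suffices to verify them in $M$.

The coordinates $x$ and $y$ are $1$-Lipschitz on $M$. Let $b_1$ be the Busemann function of the ray $(0,T,0)$, $T\ge0$. Translations in $y$ are isometries, and the maps $(x,y,z)\mapsto(tx,ty,t^3z)$, $t>0$, multiply distances by $t$. Thus
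\[
b_1=-y+e(x,z),\qquad e\ge0,\qquad e(tx,t^3z)=t\,e(x,z).
\]
The isometry $(x,y,z)\mapsto(x,-y,-z)$ turns $b_1$ into $b_2:=y+e(x,-z)$. The function $b_3:=x$ is also distance-like. Set
\[
h:=b_1+b_2+\tfrac16b_3=e(x,z)+e(x,-z)+\tfrac16x.
\]

\emph{Lower bound for $h$.} Let $z_0\ge0$, and consider a unit speed horizontal curve from $(x_0,0,z_0)$ to $(0,T,0)$ of length $T+\eta$. Put $R:=\max|x(t)|$. Since $\dot z=x^2\dot y$ and $\int(1-\dot y)\,dt=\eta$, we have
\[
z_0+\int x^2dt=\int x^2(1-\dot y)\,dt\le R^2\eta,\qquad \int\dot x^2dt=\int(1-\dot y^2)\,dt\le2\eta.
\]
As $x(t)$ ends at zero, $R^2\le2\int|x\dot x|\,dt\le\sqrt8\,R\eta$. Hence $|x_0|\le R\le3\eta$ and $z_0\le8\eta^3$. Letting $T\to\infty$ along shortest curves, we obtain
\begin{equation}\label{rigid}
e(x,z)\ge\tfrac13\max\{|x|,z^{1/3}\}\qquad(z\ge0).
\end{equation}
Consequently, $h\ge|x|/6\ge0$ everywhere.

\emph{Lower bound for $|Dh|$.} The functions $\phi_\pm:=e(\cdot,\pm1)$ are $1$-Lipschitz. Suppose that $\phi_\pm$ is differentiable at $x\in(-1,1)$. By homogeneity, $e$ is differentiable at $(x,\pm1)$, and $xe_x+3ze_z=e$ there. So $|e_z|\le K$ at these points, for a constant $K$. Since $b_1$ is $1$-Lipschitz,
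\[
e_x^2+(x^2e_z-1)^2=(V_1b_1)^2+(V_2b_1)^2\le1,
\]
and therefore $e_x^2\le2Kx^2$. Thus there is a $\theta\in(0,1)$ such that $\phi_\pm$ are $\frac1{24}$-Lipschitz on $(-\theta,\theta)$. We distinguish three cases.

If $|x|<\theta|z|^{1/3}$, then by homogeneity $h$ increases along $V_1$ at rate at least $\frac16-\frac2{24}$. So $|Dh|\ge\frac1{12}$.

If $x\ne0$ and $|x|\ge\theta|z|^{1/3}$, consider the curve
\[
t\mapsto\big(tx,\ y+3(t-1)z/x^2,\ t^3z\big),\qquad t>0.
\]
It is horizontal, passes through $(x,y,z)$ at $t=1$, and has speed at most $|x|(1+3\theta^{-3})$. Along it, $h$ equals $t\,h(x,y,z)$, and $h(x,y,z)\ge|x|/6$. Hence $|Dh|\ge1/(6+18\theta^{-3})$.

If $x=z=0$, then $h$ vanishes at the point, while $h(t,y,0)\ge|t|/6$. So $|Dh|\ge\frac16$.

All the hypotheses of Lemma~\ref{L3} hold with $\bx=0$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item By Theorem~\ref{T2}, the extremal principle for two families holds in all the spaces of Theorems~\ref{T3} and~\ref{T4}. In metric spaces, it therefore does not imply the principle for three families.
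\item The negative statements use the factor $\R^2$ to fix the proportions of the multipliers. They make no claim about $X$ or $G$ without this factor.
\item We do not characterize all metric spaces in which the principle holds. In particular, the results do not settle the case of general $\mathrm{RCD}(K,\infty)$ spaces, or of general Carnot groups of step at least three without an Engel quotient.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AKP} Alexander S, Kapovitch V, Petrunin A. Alexandrov geometry: foundations. AMS; 2024.
\bibitem{BR} Badreddine Z, Rifford L. Measure contraction properties for two-step analytic sub-Riemannian structures and Lipschitz Carnot groups. Ann Inst Fourier. 2020;70.
\bibitem{BoR} Borza S, Rizzi L. Failure of the measure contraction property via quotients in higher-step sub-Riemannian structures. Preprint; 2025.
\bibitem{CH} Cavalletti F, Huesmann M. Existence and uniqueness of optimal transport maps. Ann Inst H Poincar\'e Anal Non Lin\'eaire. 2015;32.
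\bibitem{CM} Cavalletti F, Mondino A. New formulas for the Laplacian of distance functions and applications. Anal PDE. 2020;13.
\bibitem{Ch} Cheeger J. Differentiability of Lipschitz functions on metric measure spaces. Geom Funct Anal. 1999;9.
\bibitem{CKT} Cuong ND, Kruger AY, Thao NH. Extremality of families of sets. arXiv:2403.16511.
\bibitem{CKT2} Cuong ND, Kruger AY, Thao NH. Sequential extremal principle: refinements and applications. arXiv:2609.11232.
\bibitem{Gi1} Gigli N. On the differential structure of metric measure spaces and applications. Mem Amer Math Soc. 2015;236.
\bibitem{Gi2} Gigli N. On the regularity of harmonic maps from $\mathrm{RCD}(K,N)$ to $\mathrm{CAT}(0)$ spaces and related results. Ars Inven Anal. 2023.
\bibitem{GM} Gigli N, Mosconi S. The Abresch--Gromoll inequality in a non-smooth setting. Discrete Contin Dyn Syst. 2014;34.
\bibitem{Ho} Hotz T, Huckemann S, Le H, et al. Sticky central limit theorems on open books. Ann Appl Probab. 2013;23.
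\bibitem{Io} Ioffe AD. Variational analysis of regular mappings. Springer; 2017.
\bibitem{Kr} Kruger AY. On Fr\'echet subdifferentials. J Math Sci. 2003;116.
\bibitem{KM} Kruger AY, Mordukhovich BS. Extremal points and the Euler equation in nonsmooth optimization problems. Dokl Akad Nauk BSSR. 1980;24.
\bibitem{LS} Lang U, Schroeder V. Kirszbraun's theorem and metric spaces of bounded curvature. Geom Funct Anal. 1997;7.
\bibitem{LTD} Lanzetti N, Terpin A, D\"orfler F. Variational analysis in the Wasserstein space. Preprint; 2024.
\bibitem{LPS} Le Donne E, Pinamonti A, Speight G. Universal differentiability sets and maximal directional derivatives in Carnot groups. J Math Pures Appl. 2019;121.
\bibitem{LZ} Ledyaev YS, Zhu QJ. Nonsmooth analysis on smooth manifolds. Trans Amer Math Soc. 2007;359.
\bibitem{LL} Le Gouic T, Loubes JM. Existence and consistency of Wasserstein barycenters. Probab Theory Related Fields. 2017;168.
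\bibitem{LiS} Liu W, Sussmann HJ. Shortest paths for sub-Riemannian metrics on rank-two distributions. Mem Amer Math Soc. 1995;118.
\bibitem{MS} Mordukhovich BS, Shao Y. Extremal characterizations of Asplund spaces. Proc Amer Math Soc. 1996;124.
\bibitem{MTZ} Mordukhovich BS, Treiman JS, Zhu QJ. An extended extremal principle with applications to multiobjective optimization. SIAM J Optim. 2003;14.
\bibitem{Oh1} Ohta S. On the measure contraction property of metric measure spaces. Comment Math Helv. 2007;82.
\bibitem{Oh2} Ohta S. Barycenters in Alexandrov spaces of curvature bounded below. Adv Geom. 2012;12.
\bibitem{Pa} Pansu P. M\'etriques de Carnot--Carath\'eodory et quasiisom\'etries des espaces sym\'etriques de rang un. Ann of Math. 1989;129.
\bibitem{Ra} Rajala T. Interpolated measures with bounded density in metric spaces satisfying the curvature-dimension conditions of Sturm. J Funct Anal. 2012;263.
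\bibitem{Vi} Villani C. Optimal transport: old and new. Springer; 2009.
\bibitem{ZN} Zheng XY, Ng KF. A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization. SIAM J Optim. 2011;21.
\end{thebibliography}

\end{document}
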